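# Unbounded Contact Pressure in the Signorini Problem for Layered Elastic Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Signorini problem for a three-dimensional, linearly elastic slab whose moduli depend only on the depth and are bounded above and below. For a smooth obstacle the pressure under full contact is smooth, and in scalar models its positive part dominates the true contact pressure. In elasticity we show that the contact pressure belongs to $L^p$ for some $p>4$ depending on the material, and that the number 4 is sharp. For every $p>4$ there are a $C^\infty$ obstacle and a laminate of finitely many transversely isotropic materials, with infinitely many layers accumulating at the contact surface, for which the pressure is not in $L^p$. For these bodies no shift in $L^p$ keeps the augmented Lagrangian regularization feasible as the penalty parameter grows. The proof uses a synthesis theorem: laminates approximate every smooth, positive, radial surface stiffness that is discretely homogeneous of degree one.

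**Keywords** Signorini problem, linear elasticity, layered media, multiplier regularity, feasible regularization.

## 1 Introduction

This paper determines the integrability of the Lagrange multiplier in the following problem of linear elasticity:

$$(Sig)\qquad\begin{cases}\min\ \frac12\int_\Omega \mathbb C(z)e(u):e(u)\\ \text{subject to } u\in H^1(\Omega)^3,\quad u=0\text{ on }\Gamma_D,\quad u_3\ge\psi\text{ on }\Gamma.\end{cases}$$

Here $\Omega=\mathbb T^2\times(0,1)$ is a periodic slab with faces $\Gamma=\{z=0\}$ and $\Gamma_D=\{z=1\}$, and $e(u)$ is the strain. The elasticity tensor $\mathbb C$ depends only on the depth $z$, as it does for coated and graded bodies. The multiplier $\lambda^*$ of the constraint is the contact pressure.

Ito and Kunisch [IK] solve the scalar analogue of (Sig) by a semi-smooth Newton method, applied to a penalty formulation with a shift. Their shift is the positive part of the pressure $\lambda_{\rm aux}$ in the linear problem with full contact, which in our setting reads

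$$(Aux)\qquad\begin{cases}\min\ \frac12\int_\Omega \mathbb C(z)e(u):e(u)\\ \text{subject to } u=0\text{ on }\Gamma_D,\quad u_3=\psi\text{ on }\Gamma.\end{cases}$$

With this shift all their regularized solutions are feasible, and $0\le\lambda^*\le\max(0,\lambda_{\rm aux})$. This is an inequality of Lewy–Stampacchia type [LeS]. It rests on the maximum principle and needs no regularity of the coefficients. Shifted regularizations are also used in elasticity, see [St]. For a layered body and smooth $\psi$ the function $\lambda_{\rm aux}$ is $C^\infty$, however rough the layering. We ask how much of this regularity passes to $\lambda^*$, and whether some bounded shift still gives feasibility.

The known results for homogeneous bodies are positive. Kinderlehrer [K] proved local $H^2$ regularity of the displacement, and $C^{1,\alpha}$ regularity in the plane. For isotropic bodies Schumann [S] obtained $C^{1,\alpha}$ in all dimensions, and Andersson [A] and Rüland and Shi [RS] reached the optimal class $C^{1,1/2}$. Linear problems for laminates are regular as well [CKV]. For contact with a laminate, the classical difference quotient argument gives $\lambda^*\in H^{1/2}(\Gamma)\subset L^4(\Gamma)$.

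We prove that this elementary bound is the best one valid for all layered bodies. Each body gains a little, in the manner of Meyers [M]. But for each $p>4$ there are a transversely isotropic laminate and a smooth obstacle with $\lambda^*\notin L^p(\Gamma)$. Since (Aux) has a smooth pressure, it is the unilateral condition that creates the singularity. This distinguishes the example from De Giorgi's [DG], where a linear system is already singular. We know of no earlier example of this kind in three-dimensional elasticity. Our laminates have infinitely many layers, and their contrast is finite but is not estimated. We make no claim for isotropic layers or for homogeneous bodies.

As in [DG], we choose the solution first and fit the coefficients afterwards. The coefficients come from mechanisms made of very stiff and very soft phases. This idea is used for three-dimensional microstructures in [MC, CS], whereas here only flat layers are available. For scalar equations with isotropic layers, the possible surface stiffnesses are restricted to complete Bernstein functions of $|\xi|^2$, see [KM]. For elastic layers we find no comparable restriction.

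Section 2 states the main theorem and proves the positive result and the consequence for feasibility. Laminates with prescribed stiffness are built in Section 3. Section 4 constructs two profiles, from which Section 5 assembles the singular solution.

## 2 Problem formulation and integrability of the multiplier

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. We call the body *layered* if $\mathbb C(z)$ is measurable, symmetric, bounded and uniformly positive definite on symmetric matrices. Let $a(\cdot,\cdot)$ be the bilinear form in (Sig). The letter $C$ denotes varying constants, and $\asymp$ denotes two-sided bounds.

Throughout, $\psi\in C^\infty(\Gamma)$. By Korn's inequality (Sig) has a unique solution $u^*$. Its multiplier $\lambda^*\in H^{-1/2}(\Gamma)$ is defined by $a(u^*,v)=\langle\lambda^*,v_3\rangle$ for $v$ vanishing on $\Gamma_D$.

Horizontal Fourier modes decouple. For $k\in2\pi\mathbb Z^2$ let $m_\Omega(k)$ be the minimum of $a(u,\bar u)$ over all fields $u=e^{ik\cdot x}U(z)$ with $U(1)=0$ and $U_3(0)=1$. This function is even, and $m_\Omega(k)\asymp1+|k|$ by Korn's inequality and the trace theorem. In terms of the gap $y^*=u_3^*|_\Gamma-\psi\in H^{1/2}(\Gamma)$, problem (Sig) is equivalent to

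$$\hat\lambda^*=m_\Omega\,(\hat y^*+\hat\psi),\qquad y^*\ge0,\qquad\lambda^*\ge0,\qquad\langle\lambda^*,y^*\rangle=0.\tag{2.1}$$

Likewise $\hat\lambda_{\rm aux}=m_\Omega\hat\psi$, so that $\lambda_{\rm aux}\in C^\infty(\Gamma)$.

**Proposition 2.1.** *For every layered body there is $s>\frac12$, depending only on the bounds for $\mathbb C$, such that $\lambda^*\in H^s(\Gamma)$. In particular $\lambda^*\in L^p(\Gamma)$ for some $p>4$. If $\psi$ depends only on $x_1$, then $\lambda^*$ is bounded.*

*Proof.* We drop the stars and write $\delta_hy=y(\cdot+h)-y$ and $D_hy=y(\cdot+h)-2y+y(\cdot-h)$. Complementarity gives $\langle\delta_h\lambda,\delta_hy\rangle\le0$. Hence $\|\delta_hy\|_{H^{1/2}}\le C|h|$, so that $y\in H^{3/2}$ and $\lambda\in H^{1/2}$.

Where $y(x+h)\lambda(x)>0$ we have $y(x)=\lambda(x+h)=0$. Therefore $y(x+h)\lambda(x)\le|D_hy(x)|\,|\delta_h\lambda(x)|$ almost everywhere. Let sums over $h$ run over $2^{-j}e_1$ and $2^{-j}e_2$, and put $\phi_j=4^j\sum_h(D_hy,\lambda)$. Then $\phi_0=0$ and

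$$0\le\phi_j\le\sum_h\big(8^j\|D_hy\|_{L^2}^2+2^j\|\delta_h\lambda\|_{L^2}^2\big).\tag{2.2}$$

Since $D_{2h}=4D_h+D_h^2$, we also have $\phi_{j-1}-\phi_j=4^{j-1}\sum_h(D_hy,D_h\lambda)$. Take $0<\epsilon\le\frac12$, an integer $N\geq 1$ and $\omega_j=2^{\epsilon\min(j,N)}$. Summation by parts yields

$$\sum_{j\ge1}\omega_j4^{j-1}\sum_h(D_hy,D_h\lambda)\le(2^\epsilon-1)\sum_{j\ge1}\omega_j\phi_j .$$

The number $X=\sum_k|k|^3\min(|k|,2^N)^\epsilon|\hat y(k)|^2$ is finite. By Parseval's identity and (2.1), the left side is at least $X/C-C_\psi$. By (2.2), the right side is at most $C\epsilon X+C_\psi$. Here $C$ depends only on the bounds for $\mathbb C$, and $C_\psi$ does not depend on $N$. For small $\epsilon$ we can let $N\to\infty$ and obtain $\lambda\in H^{(1+\epsilon)/2}$. The other assertions follow from uniqueness and Sobolev embedding in two variables and in one variable. □

We use transversely isotropic materials of the form

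$$\mathbb Ce:e=a_1\sum_{i,j\le2}e_{ij}^2+a_2\big(e_{33}+b(e_{11}+e_{22})\big)^2+4a_3(e_{13}^2+e_{23}^2),\tag{2.3}$$

with $a_1,a_2,a_3>0$ and $b\in\mathbb R$. A *laminate* is a function $z\mapsto(a_1,a_2,a_3,b)$ on $(0,\infty)$ that takes finitely many values and is piecewise constant on compact subintervals. It is a *$\Lambda$-laminate* if it is invariant under $z\mapsto\Lambda z$, where $\Lambda>1$. The restriction of a laminate to $(0,1)$ is a layered body.

**Theorem 2.1.** *There are exponents $\kappa\in(\frac12,1)$, arbitrarily close to $\frac12$, with the following property. For some $\Lambda>1$, some $\Lambda$-laminate and some $\psi\in C^\infty(\Gamma)$, the gap and the pressure of (Sig) agree near $x=0$ with nonzero radial functions $y$ and $\mu$ satisfying*

$$y(\Lambda x)=\Lambda^\kappa y(x),\qquad\mu(\Lambda x)=\Lambda^{\kappa-1}\mu(x).\tag{2.4}$$

*Consequently $\lambda^*\notin L^p(\Gamma)$ for $p\ge2/(1-\kappa)$, $\lambda^*\notin H^\kappa(\Gamma)$, and $u^*$ is not Hölder continuous up to $\Gamma$ with any exponent above $\kappa$.*

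The proof occupies Sections 3 to 5. We first draw the consequence for the regularization of [IK]. For $c>0$ and $\bar\lambda\in L^2(\Gamma)$, let $u_c$ minimize

$$\tfrac12a(u,u)+\frac1{2c}\int_\Gamma\big|\max(0,\bar\lambda+c(\psi-u_3))\big|^2\tag{2.5}$$

subject to $u=0$ on $\Gamma_D$. We call $u_c$ *feasible* if $u_{c,3}\ge\psi$ on $\Gamma$.

**Corollary 2.1.** *Take the data of Theorem 2.1 and $p\ge2/(1-\kappa)$. If $c_j\to\infty$ and the shifts $\bar\lambda_j$ make $u_{c_j}$ feasible, then $\|\bar\lambda_j\|_{L^p}\to\infty$. In particular, every fixed bounded shift gives infeasible solutions for all large $c$.*

*Proof.* Suppose that a subsequence of the shifts is bounded in $L^p$. We drop the index $j$. Let $y_c\ge0$ be the gap of $u_c$, and let $\lambda_c=\max(0,\bar\lambda-cy_c)\le|\bar\lambda|$. Then

$$a(u_c-u^*,u_c-u^*)=\langle\lambda_c-\lambda^*,y_c-y^*\rangle\le(\lambda_c,y_c)\le\frac1{4c}\|\bar\lambda\|_{L^2}^2 .$$

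Thus $\lambda_c\to\lambda^*$ in $H^{-1/2}$, while $\lambda_c$ is bounded in $L^p$. This contradicts $\lambda^*\notin L^p$. □

**Remark 2.1.** Replace the laminate in $\{z<\delta\}$ by one of its constituents. The new body has finitely many layers. As $\delta\to0$ its displacement converges to $u^*$ in $H^1$, and its pressure converges to $\lambda^*$ in $H^{-1/2}$. Hence, even for finitely many layers and a fixed smooth obstacle, there is in general no $L^p$ estimate with a given $p>4$ in terms of the bounds for $\mathbb C$ alone.

## 3 Laminates with prescribed surface stiffness

Consider a laminate on the half-space and a mode $e^{i\xi\cdot x}$ with $\rho=|\xi|>0$. The horizontal displacement perpendicular to $\xi$ decouples. For the remaining field $(iv(z)\xi/\rho,\,w(z))$, formula (2.3) gives the energy

$$E_\rho(v,w)=\int_0^\infty a_1\rho^2v^2+a_2(w'-b\rho v)^2+a_3(v'+\rho w)^2\,dz .$$

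The *stiffness* of the laminate is

$$m(\rho)=\min\{E_\rho(v,w):v,w\in H^1(0,\infty),\ w(0)=1\}.$$

For a $\Lambda$-laminate, scaling shows that

$$m(\Lambda\rho)=\Lambda m(\rho).\tag{3.1}$$

In intermediate steps we allow $a_1=\infty$ in some layers, meaning that $v=0$ there.

**Lemma 3.1.** *Let $K\ge2$, $a_1,a_2,a_3\ge1/K$ and $a_2,a_3,|b|\le K$. Then $m(\rho)\asymp\rho$, and*

$$|m^{(j)}(\rho)|\le K^{C_j}\rho^{1-j}\qquad(j\ge0),\tag{3.2}$$

*where $C_j$ depends only on $j$. If $a_1$ is finite, then $m_\Omega(k)-m(|k|)$ decays exponentially as $|k|\to\infty$.*

*Proof.* On an interval $I$ of length $1/\rho$, scaling and compactness give the Korn inequality

$$\int_Iv'^2+w'^2+\rho^2(v^2+w^2)\le C\int_I\rho^2v^2+w'^2+(v'+\rho w)^2.\tag{3.3}$$

It implies $m(\rho)\ge K^{-C}\rho$. The test pair $(0,e^{-\rho z})$ gives $m(\rho)\le K\rho$.

Extend $E_\rho$ as a complex bilinear form to $\rho=\rho_0(1+\zeta)$, with $\rho_0>0$ and $|\zeta|\le1$. By (3.3), the form $E_\rho-E_{\rho_0}$ has norm at most $K^C|\zeta|$ with respect to the energy norm of $E_{\rho_0}$. No upper bound for $a_1$ enters here. For $K^C|\zeta|\le\frac12$, the Lax–Milgram lemma gives a stationary pair with $w(0)=1$ that is holomorphic in $\zeta$. Its energy extends $m$ and is bounded by $Cm(\rho_0)$. Cauchy's estimates prove (3.2).

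Let $\mathcal E(z)$ be the energy of the minimizer below depth $z$. Compare the minimizer with its cutoff on $(z,z+1/\rho)$. By (3.3) we get $\mathcal E(z)\le C(\mathcal E(z)-\mathcal E(z+1/\rho))$, and hence $\mathcal E(z)\le Cm(\rho)e^{-\rho z/C}$. Cutting off just above $z=1$ proves the last assertion, since clearly $m_\Omega\ge m$. □

Put $s=\rho^2$, $V=v/\rho$, $\sigma=a_2(w'-b\rho v)$ and $q=a_3(v'+\rho w)/\rho$. The Euler equations are

$$V'=q/a_3-w,\qquad w'=bsV+\sigma/a_2,\qquad\sigma'=sq,\qquad q'=a_1sV-b\sigma.\tag{3.4}$$

We call the material $(a_1,a_2,a_3,b)=(\infty,1,1,0)$ *scalar*. Its energy density is $w'^2+\rho^2w^2$, that of the Laplace equation. A scalar layer of thickness $d$ maps $(w,-\sigma)$ at its bottom to $(w,-\sigma)$ at its top by the transfer matrix

$$\begin{pmatrix}\cosh\rho d&\rho^{-1}\sinh\rho d\\ \rho\sinh\rho d&\cosh\rho d\end{pmatrix}.\tag{3.5}$$

For $\beta_1,\beta_2>0$ and small $\varepsilon>0$, a *lever* consists of the following five layers, listed from the top. It will always lie between two scalar layers, so that $V=0$ at both of its faces.

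| thickness | $a_1$ | $a_2$ | $a_3$ | $b$ |
|---|---|---|---|---|
| $1$ | $\varepsilon$ | $1/\varepsilon$ | $1/\varepsilon$ | $0$ |
| $\varepsilon$ | $1$ | $1$ | $1$ | $-\beta_1/\varepsilon$ |
| $\varepsilon$ | $\varepsilon$ | $1$ | $\varepsilon^2$ | $0$ |
| $\varepsilon$ | $1$ | $1$ | $1$ | $-\beta_2/\varepsilon$ |
| $1$ | $\varepsilon$ | $1/\varepsilon$ | $1/\varepsilon$ | $0$ |

The outer layers turn bending into stretching. Their neighbours turn stretching into a change of thickness, and the middle layer slides. In the language of network synthesis, the result is an ideal transformer whose ratio depends on the wave number.

**Lemma 3.2.** *Let $\beta_1,\beta_2$ range over a compact subset of $(0,\infty)$. For $\operatorname{Re}s\ge0$ and $C\varepsilon(1+|s|)^C\le1$, the lever has a transfer matrix $T(s)$, holomorphic in $s$, with*

$$T(s)=\operatorname{diag}\Big(\frac{1+\beta_2s}{1+\beta_1s},\frac{1+\beta_1s}{1+\beta_2s}\Big)+O\big(\varepsilon(1+|s|)^C\big).$$

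*For $|s|\le1$, all entries of the error except the upper right one are $O(\varepsilon|s|)$.*

*Proof.* Rescale each layer to length one, and write $q=\varepsilon\tilde q$ in the middle layer. In each layer the matrix of (3.4) is then $N+O(\varepsilon(1+|s|))$, where $N$ is independent of $\varepsilon$, $N^2=0$ and $N=O(1+|s|)$. The forward and backward solution matrices are therefore $I\pm N+O(\varepsilon(1+|s|)^3)$.

Parametrize the solutions by the values $(V,w,\sigma,\tilde q)$ at the top of the middle layer. For $\varepsilon=0$, with $V^+=V+\tilde q$, the values at the two faces are

$$\begin{aligned}V_{\rm top}&=(1+\beta_1s)V+w,&w_{\rm top}&=w+\beta_1sV,&\sigma_{\rm top}&=(1+\beta_1s)\sigma,\\ V_{\rm bot}&=(1+\beta_2s)V^+-w,&w_{\rm bot}&=w-\beta_2sV^+,&\sigma_{\rm bot}&=(1+\beta_2s)\sigma.\end{aligned}$$

The map from the parameters to $(V_{\rm top},V_{\rm bot},w_{\rm bot},\sigma_{\rm bot})$ has determinant $\pm(1+\beta_1s)(1+\beta_2s)$, so its inverse is polynomially bounded in $s$. Setting $V_{\rm top}=V_{\rm bot}=0$ gives $(1+\beta_1s)w_{\rm top}=w=(1+\beta_2s)w_{\rm bot}$. A Neumann series now proves the estimate, also on a fixed disc around $s=0$.

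At $s=0$, system (3.4) gives $\sigma'=0$ and $w'=\sigma/a_2$. So $T(0)$ is upper triangular with unit diagonal, and the Schwarz lemma gives the last assertion. □

**Theorem 3.1.** *Let $\Lambda>1$. Let $m_e$ be positive smooth functions satisfying (3.1), which depend continuously, in $C^\infty([1,\Lambda])$, on a parameter $e$ in a compact metric space. For every $\eta>0$ there are $\Lambda$-laminates with finite moduli whose stiffnesses $\tilde m_e$ depend continuously on $e$ in $C^2([1,\Lambda])$ and satisfy*

$$\|\tilde m_e-m_e\|_{C^2([1,\Lambda])}\le\eta\quad\text{for all }e.$$

*Proof.* All estimates below are uniform in $e$. A constant factor in the stiffness can be absorbed into $a_1,a_2,a_3$.

*Step 1: a rational ratio.* Let $\phi(s)=s/(1+s)^2$ and $\Phi(x)=\sum_{n\in\mathbb Z}\phi(\Lambda^{2n}e^x)$. No Fourier coefficient of the periodic function $\Phi$ vanishes, because

$$\int_{\mathbb R}\phi(e^x)e^{-i\tau x}dx=\frac{\pi\tau}{\sinh\pi\tau}.$$

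Approximate $\log(m_e(\rho)/\rho)$ in $C^2$ by a Fourier partial sum in $x=\log s$. This sum is the convolution of $\Phi$ with a trigonometric polynomial. Adding a constant makes that polynomial positive, and changes $m_e$ only by a constant factor. A Riemann sum then gives an approximation

$$2\sum_jc_j(e)\,\Phi(x+\log\beta_j)$$

with finitely many $\beta_j>0$ and continuous $c_j(e)>0$. Put

$$t(s)=\prod_j\Big(1+\frac{c_j(e)}N\phi(\beta_js)\Big)^{-N},\qquad t_n=t(\Lambda^{2n}\rho^2).$$

For a large integer $N$, the function $\rho\prod_{n\in\mathbb Z}t_n^{-2}$ is as close to $m_e$ in $C^2([1,\Lambda])$ as we wish, up to the constant factor. Fix such an $N$.

If $\omega\ge1$ solves $\omega+1/\omega=2+c_j/N$, then

$$1+\frac{c_j}N\phi(\beta s)=\frac{(1+\omega\beta s)(1+\beta s/\omega)}{(1+\beta s)^2}.$$

Thus $t$ is the product of the ratios of a fixed number of levers, whose parameters are continuous in $e$. Moreover $|t(s)^{\pm1}-1|\le C\min(|s|,1/|s|)$ for $\operatorname{Re}s\ge0$.

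*Step 2: the laminate.* Let $k$ be a large integer. Cell $0$ consists of a scalar layer of thickness $\Lambda^{-2k}$, followed by a stack of these levers, separated from each other by scalar layers of thickness $\varepsilon$. Cell $n$ is the dilate of cell $0$ by $\Lambda^n$. Arranged in increasing order of $n\in\mathbb Z$, the cells form a $\Lambda$-laminate. Call its stiffness $m^\varepsilon$.

Let $n_\varepsilon$ be the least integer with $\Lambda^{n_\varepsilon-2k}\ge\log^2\varepsilon$. Replace all cells $n\ge n_\varepsilon$ by scalar material, and call the resulting stiffness $m^{\rm tr}$. We compute it for complex $\rho$ with $\frac12<|\rho|<2\Lambda$ and $|\arg\rho|<\pi/4$.

Dilation by $\Lambda^n$ replaces $s$ by $\Lambda^{2n}s$ in a transfer matrix. It also multiplies the upper right entry by $\Lambda^n$ and the lower left entry by $\Lambda^{-n}$. By Lemma 3.2 and (3.5), the stack in cell $n<n_\varepsilon$ therefore has the matrix

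$$\operatorname{diag}(t_n,1/t_n)+O\big(\varepsilon\Lambda^n(1+\Lambda^n)^C\big).$$

For fixed $k$, the sum of these errors over $n<n_\varepsilon$ is $o(1)$ as $\varepsilon\to0$.

We follow $Z=-w/\sigma$ upwards, starting from the value $1/\rho$ in the scalar half-space. A scalar layer of thickness $d$ multiplies $\zeta=(\rho Z-1)/(\rho Z+1)$ by $e^{-2\rho d}$. A matrix $T$ close to the identity changes $\zeta$ by $O(|T-I|)$ as long as $|\zeta|\le\frac12$. Hence at the top of cell $k$ we have

$$Z=1/\rho+O(\Lambda^{-2k})+o(1).$$

For $n<k$, the first layer of cell $n$ has the matrix $I+O(\Lambda^{n-2k})$. Also $\sum_n|t_n^{\pm1}-1|\le C$. The product of the matrices of all cells $n<k$ thus converges, and it differs from $\prod_{n<k}\operatorname{diag}(t_n,1/t_n)$ by $O(\Lambda^{-k})+o(1)$.

For real $\rho$, the value of $-\sigma w$ at the top of a cell is the energy below that level. So $Z\to1/m^{\rm tr}$ at the surface, and

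$$\frac1{m^{\rm tr}(\rho)}=\frac1\rho\prod_{n\in\mathbb Z}t_n^2+O(\Lambda^{-k})+o(1).\tag{3.6}$$

All terms are holomorphic, so (3.6) holds in $C^2([1,\Lambda])$.

*Step 3: removing the truncation.* Let $\rho\in[1,\Lambda]$. The two media agree down to the bottom of a scalar layer of thickness at least $\log^2\varepsilon$. At the bottom of this layer $Z>0$, hence $|\zeta|\le1$. At its top, the stiffness of the material below is therefore $\rho(1+O(e^{-2\log^2\varepsilon}))$ in both media. The minimum principle gives

$$m^\varepsilon/m^{\rm tr}=1+O(e^{-2\log^2\varepsilon}).$$

By (3.2), both functions are bounded by $\varepsilon^{-C}$ in $C^3([1,\Lambda])$. Interpolation shows that $m^\varepsilon-m^{\rm tr}\to0$ in $C^2([1,\Lambda])$. We choose first $k$ large and then $\varepsilon$ small.

*Step 4: finite moduli.* Replace $a_1=\infty$ by a number $A$. As $A\to\infty$, the stiffness increases to $m^\varepsilon$, by weak compactness of the minimizers. All these stiffnesses are jointly continuous in $(e,\rho)$, because only the values of $b$ depend on $e$. By Dini's theorem the convergence is uniform. Since (3.2) is independent of $A$, interpolation gives convergence in $C^2$, as well as continuity in $e$ with values in $C^2$. □

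## 4 Two profiles whose transforms have the same sign

By Theorem 3.1 the stiffness is almost arbitrary. We therefore look for $y,\mu\ge0$ with disjoint supports and $\hat\mu/\hat y>0$. This section constructs their behaviour near one edge of a contact ring.

We write $r=|x|$ and $\hat f(\xi)=\int_{\mathbb R^2}e^{-ix\cdot\xi}f\,dx$. Transforms of growing functions are considered on $\xi\ne0$ only. For $\operatorname{Re}\zeta>-2$,

$$\widehat{r^\zeta}=2\pi\gamma(\zeta)\rho^{-2-\zeta},\qquad\gamma(\zeta)=2^{\zeta+1}\frac{\Gamma(1+\zeta/2)}{\Gamma(-\zeta/2)},\tag{4.1}$$

where $\Gamma(\cdot)$ is Euler's function. Note that $\gamma(\alpha)>0$ for $2<\alpha<4$. Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ for $r\le1$ and to $0$ for $r\ge2$, and put $\chi_t=\chi(\cdot/t)$.

We need the Logvinenko–Sereda theorem, see [Ko]. Suppose that a measurable set $\mathcal T\subset\mathbb R^2$ meets every square of side $l$ in measure at least $c_0>0$. Then every $\varphi\in L^2$ supported in a disc of radius $R_0$ satisfies

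$$\int_{\mathbb R^2}|\hat\varphi|^2\le C(l,c_0,R_0)\int_{\mathcal T}|\hat\varphi|^2.\tag{4.2}$$

The next lemma restores zeros after a small perturbation.

**Lemma 4.1.** *Let $J\subset(0,\infty)$ be a compact interval. Let $h\in C^\infty(J)$ have finitely many zeros $\rho_i$, all interior and of finite orders $o_i$. For $\tilde h\in C^\infty(J)$ put $\mathcal J\tilde h=(\tilde h^{(j)}(\rho_i))_{i,\,j<o_i}$.*

*(i) For every open annulus centred at $0$ there is a space of radial test functions $\varphi$, supported in the annulus and with $\int\varphi=0$, on which $\varphi\mapsto\mathcal J\hat\varphi$ is bijective.*

*(ii) If $h_n\to h$ in $C^\infty(J)$ and $\mathcal Jh_n=0$, then $h_n/h\to1$ in $C^\infty(J)$.*

*Proof.* A linear combination of $\hat\varphi(0)$ and the entries of $\mathcal J\hat\varphi$ is the integral of $\varphi$ against a real analytic radial function. If it vanishes for all radial test functions in the annulus, that function is zero. The combination then vanishes for all radial Schwartz functions, so it is trivial. This proves (i). Part (ii) follows from Taylor's formula. □

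**Proposition 4.1.** *Let $2<\alpha<\frac52$. There are $F>0$ and radial functions $f,g\ge0$, smooth away from $0$, such that*

*(a) $\operatorname{supp}f\subset\{r<1\}$, and $f=r^\alpha$ near $0$;*

*(b) $\operatorname{supp}g\subset\{r>1\}$, and $g=r^\alpha$ for large $r$;*

*(c) $\hat g+F$ is the product of $\hat f$ and a smooth positive function on $(0,\infty)$.*

*Proof. Step 1: an exact solution with a point force.* Let $B(r)=I_0(e^{i\pi/4}r)=\operatorname{ber}r+i\operatorname{bei}r$, so that $\Delta B=iB$. The identity

$$r\operatorname{Im}(B'\bar B)=\int_0^r|B(t)|^2t\,dt$$

shows that $B$ has no zeros and that its argument increases strictly. At the first positive zero $r_1\approx5.03$ of $\operatorname{bei}$ the argument is $\pi$. Since $\Delta\operatorname{bei}=\operatorname{ber}$ and $\Delta\operatorname{ber}=-\operatorname{bei}$, it follows that

$$\operatorname{bei}'(r_1)<0,\qquad\Delta\operatorname{bei}(r_1)<0,\qquad(\Delta\operatorname{bei})'(r_1)<0.\tag{4.3}$$

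For small $\vartheta$, the function $B_\vartheta=\operatorname{Im}(e^{i\vartheta}B)$ has a simple zero $r(\vartheta)$ near $r_1$, with slope $-s_\vartheta<0$.

Let $\varepsilon>0$ be a new small parameter and $P(s)=(1+\varepsilon^2s)(1+\varepsilon^2s/4)$. Define $G$ and $G_0$ by

$$\hat G=\frac{\rho^4}{(1+\rho^4)P(\rho^2)},\qquad\hat G_0=\frac1{1+\rho^4}.$$

By partial fractions both are combinations of Bessel functions $K_0$. They have the form $A_1(r^2)+A_2(r^2)\,r^2\log r^2$ with entire $A_1,A_2$. For $G$ we have $A_2(0)=1/(4\pi\varepsilon^4)$.

With $R=r(\vartheta)+\varepsilon X$, put

$$f^\circ(r)=\operatorname{Im}\frac{e^{i\vartheta}B(r)}{P(-i)}+\varepsilon\sum_{j=1}^2c_j\frac{I_0(jr/\varepsilon)}{I_0(jR/\varepsilon)}+FG(r)\qquad(r\le R),$$

and $f^\circ=0$ for $r>R$. We choose $(\vartheta,X,c_1,c_2)$ so that the four quantities

$$f^\circ(0),\qquad\varepsilon^{-1}f^\circ(R),\qquad(f^\circ)'(R),\qquad\varepsilon(f^\circ)''(R)$$

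vanish. For $F=0$ and $\varepsilon\to0$ they converge, locally in $C^1$ with respect to the unknowns, to

$$\sin\vartheta,\qquad-s_\vartheta X+c_1+c_2,\qquad-s_\vartheta+c_1+2c_2,\qquad c_1+4c_2 .$$

This system has the nondegenerate zero $(0,\frac32,2s_0,-\frac12s_0)$. Hence for small $\varepsilon$ there is a solution, and it continues smoothly to small $F$.

Let $F=0$ and $\varepsilon\to0$. Then $f^\circ\to\operatorname{bei}$ in $C^2$ on compact subsets of $[0,r_1)$, and

$$(f^\circ)'(R+\varepsilon x)\to-s_0(1-e^x)^2$$

in $C^2$ on bounded sets of $x\le0$. For $r$ near $r_1$ with $r\le R-C\varepsilon$ and $C$ large, the derivative $(f^\circ)'$ is close to $\operatorname{bei}'<0$. For small $\varepsilon$ we conclude that

$$f^\circ>0\text{ on }(0,R),\qquad(f^\circ)''(0)>0,\qquad(f^\circ)'''(R^-)<0 .$$

By (4.3) and $X>0$, the four values $B_\vartheta$, $B_\vartheta'$, $\Delta B_\vartheta$, $(\Delta B_\vartheta)'$ at $R$ are negative. We fix such an $\varepsilon$ and take $F>0$ small. Until the end of Step 2, constants do not depend on $F$.

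Put $B_F=B_\vartheta-FG_0$, so that $(\Delta^2+1)B_F=-F\delta_0$. Let $\delta_R$ denote arc length on $\{r=R\}$. Then

$$n:=P(-\Delta)f^\circ=F\delta_0+B_F1_{r<R}+K\delta_R,\qquad K=-\tfrac14\varepsilon^4(f^\circ)'''(R^-)\ge1/C.$$

Let $g_0$ be the radial biharmonic function on $r\ge R$ with the following data at $R$:

$$g_0=-B_F,\quad g_0'=-B_F',\quad\Delta g_0=-\Delta B_F,\quad(\Delta g_0)'=K-(\Delta B_F)'.$$

All four data are positive. Hence $g_0$ increases, and $g_0\ge1/C$. By construction,

$$\Delta^2\big(g_01_{r>R}-B_F1_{r<R}\big)=n.$$

The positive measure $g^\circ=g_01_{r>R}+K\delta_R$ therefore satisfies

$$\widehat{g^\circ}+F=(1+\rho^{-4})\,\hat n,\qquad\hat n=P(\rho^2)\widehat{f^\circ}.\tag{4.4}$$

Since $B_F1_{r<R}$ has bounded variation,

$$\hat n=F+2\pi RKJ_0(R\rho)+O(\rho^{-1})\qquad(\rho\ge1).\tag{4.5}$$

*Step 2: correction at the centre.* Near $0$ we have $f^\circ=f_0+O(r^4|\log r|)$, where

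$$f_0=Ar^2+F'r^2\log r^2,\qquad A\asymp1,\qquad F'=F/(4\pi\varepsilon^4).$$

Thus $f^\circ$ is negative in an exponentially small disc. To repair this, let

$$H(r)=\int_0^\infty(e^{-tr^2}-1+tr^2)\,t^{-2}\min(1,t^{1-\alpha/2})\,dt .$$

This function is a positive multiple of $r^\alpha$ plus $r^4$ times an entire function of $r^2$. It satisfies $H\ge\min(r^\alpha,r^2)/C$. Differentiating twice with respect to $r^2$ shows that

$$H=r^2\log r^2+h_1r^2+h_0+H_*,$$

where $h_0,h_1$ are constants, and $H_*$ is bounded and decays rapidly at infinity with all its derivatives. Finally,

$$\hat H(\rho)=\pi\int_0^\infty e^{-\rho^2/4t}\,t^{-3}\min(1,t^{1-\alpha/2})\,dt\asymp\rho^{-4}(1+\rho)^{2-\alpha}.$$

Define $\ell$ by $F'(h_1-2\log\ell)=A$, so that $\ell\le e^{-1/(CF)}$. Put

$$H_\ell=F'\ell^2H(\cdot/\ell),\qquad d=H_\ell-f_0=F'\ell^2\big(h_0+H_*(\cdot/\ell)\big),\qquad f_1=f^\circ+\chi d .$$

For small $F$ we have $f_1>0$ on $(0,R)$. Indeed, for $r\le F$ we have $f_1\ge Fr^\alpha/C-Cr^4|\log r|$. For $F\le r\le2$ we have $f^\circ\ge r^2/C$ and $|d|\le C\ell^2$. For $2\le r<R$, positivity persists from the case $F=0$.

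By (4.4) and (4.5), $\widehat{f^\circ}=\hat f_0+O(\rho^{-9/2})$. Hence, for $\rho\ge1$,

$$\hat f_1=\hat H_\ell+O(\rho^{-9/2}),\qquad\hat H_\ell\ge F\rho^{-2-\alpha}/C.\tag{4.6}$$

As $\alpha<\frac52$, both $\hat f_1$ and $\hat n$ are positive for $\rho\ge W:=CF^{-2/(5-2\alpha)}$. Both are also positive on a fixed interval $[0,\rho_1]$. Their zeros in between differ slightly, and we now adjust $g^\circ$ to match them.

Take $\omega\in C_c^\infty(\rho_1/2,2W)$ with $0\le\omega\le1$ and $\omega=1$ on $[\rho_1,W]$. Put

$$N=(1-\omega)\hat n+\omega P(\rho^2)\hat f_1,\qquad E=(1+\rho^{-4})(N-\hat n).$$

Then $N$ is a smooth positive multiple of $\hat f_1$, and $|N-\hat n|\le C\ell^2W^4$. By (4.5) and the asymptotics of $J_0$, we have $|N|\le C$ everywhere and $N\ge F/2$ on the set

$$\mathcal T=\{\xi:\ \rho\ge C,\ \cos(R\rho-\pi/4)\ge\tfrac12\}.$$

This set satisfies the hypothesis of (4.2), uniformly in $F$.

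Let $\mathcal X$ be the space of real radial $\varphi\in H^{-2}(\mathbb R^2)$ supported in $\{r\le R\}$. There is a compactly supported kernel whose transform is $\asymp(1+\rho^2)^{-1}$: multiply $K_0(r)$ by a nonzero positive definite test function. Applying (4.2) to the convolution of $\varphi$ with this kernel gives

$$\int N^2(1+\rho^2)^{-2}|\hat\varphi|^2\,d\xi\ge C^{-1}F^2\|\varphi\|^2_{H^{-2}}\qquad(\varphi\in\mathcal X).$$

By the Riesz representation theorem there is $\varphi\in\mathcal X$ such that the function $\nu$ defined by

$$\hat\nu=E-N^2(1+\rho^2)^{-2}\hat\varphi$$

annihilates $\mathcal X$. Thus $\nu=0$ for $r<R$. Moreover,

$$\|\varphi\|_{H^{-2}}+\|\nu\|_{H^2}\le CF^{-2}\ell^2W^7,$$

which tends to $0$ with $F$. The compact support of $\varphi$ gives $|\hat\varphi|\le C(1+\rho^2)\|\varphi\|_{H^{-2}}$. For small $F$, the measure $g_1=g^\circ+\nu$ therefore has density at least $1/C$ on $r>R$, and

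$$\hat g_1+F=N\big[1+\rho^{-4}-N(1+\rho^2)^{-2}\hat\varphi\big]$$

with a smooth positive bracket. So $f_1$ and $g_1$ satisfy (c). Since all derivatives of $N$ are bounded, $x^\beta\nu\in H^2$ for every multi-index $\beta$. Hence $\nu$ decays rapidly. We now fix $F$.

*Step 3: smoothing.* The function $\hat f_1$ is entire. Its positive zeros are finite in number and lie in the interior of a compact interval $J\subset(0,\infty)$. Outside $J$ we have $\hat f_1\ge(1+\rho)^{-2-\alpha}/C$ by (4.6), and $\hat g_1+F\ge1/C$.

For small $\delta>0$ we change $f_1$ in two places.

Near $0$, $f_1$ is a positive multiple of $r^\alpha$ plus a remainder $r^4(A_1(r^2)+A_2(r^2)\log r)$, with new entire functions $A_1,A_2$. We subtract $\chi_\delta$ times this remainder. The change tends to $0$ in $W^{5,1}(\mathbb R^2)$.

We also contract $(1-\chi)f_1$ into $\{r\le R-3\delta\}$ by a dilation, and convolve it with a nonnegative radial mollifier $k_\delta$ of radius $\delta$. The transform of this piece is $O((1+\rho)^{-9/2})$, uniformly in $\delta$.

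The resulting function $f_\delta$ is nonnegative. Its transform converges to $\hat f_1$ in $C^\infty(J)$, and

$$\sup_\rho\,(1+\rho)^{2+\alpha}|\hat f_\delta-\hat f_1|\to0 .$$

Next put

$$g_\delta=(\chi_{1/\delta}\,g_1)*k_\delta+\delta^{(\alpha-2)/2}(1-\chi_R)r^\alpha .$$

This function is smooth, nonnegative and supported in $\{r\ge R-\delta\}$. Since $g_0$ is a combination of $1$, $r^2$, $\log r$ and $r^2\log r$, scaling gives, for every $j\ge1$,

$$\big|\big((1-\chi_{1/\delta})g_0\big)^\wedge\big|\le C_j|\log\delta|\,\rho^{-4}(1+\rho/\delta)^{-j}\le C_j\delta^{\alpha-2}|\log\delta|\,\rho^{-2-\alpha}.\tag{4.7}$$

The same bound holds after applying powers of $\rho\partial_\rho$. As $\hat g_1\to0$ at infinity, it follows that $\hat g_\delta\to\hat g_1$ in $C^\infty(J)$ and uniformly on each half-line $[\rho_2,\infty)$ with $\rho_2>0$. For $\rho\le\rho_2$, with $\rho_2$ small, we have $\hat g_1>0$. There the transform of the second term of $g_\delta$ is positive and dominates (4.7), by (4.1). Thus $\hat g_\delta+F\ge1/C$ outside $J$, uniformly for small $\delta$.

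Apply Lemma 4.1 with $h=\hat f_1$ and with $h=\hat g_1+F$. It provides corrections to $f_\delta$ and $g_\delta$ that tend to zero and restore the original zeros with their orders. We support them in fixed annuli on which $f_\delta$ and $g_\delta$, respectively, are bounded below. For small $\delta$ the corrected functions are nonnegative and satisfy (c). A common dilation, and multiplication of $f$ and of the pair $(g,F)$ by positive constants, give (a) and (b). □

## 5 The self-similar solution

We place the profiles on alternating concentric rings.

**Proposition 5.1.** *There are $\kappa\in(\frac12,1)$ arbitrarily close to $\frac12$, numbers $\Lambda>1$, and nonzero radial functions $y_0,\mu_0\ge0$ satisfying (2.4), with the following properties.*

*(i) In $\mathbb R^2\setminus\{0\}$ both functions are smooth and their supports are disjoint.*

*(ii) $\hat\mu_0=m_0\hat y_0$ with a smooth positive $m_0$ satisfying (3.1). The transforms have finitely many zeros in $[1,\Lambda)$, all of finite order.*

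*(iii) There is a finite-dimensional space of smooth radial functions, with the scaling of $\mu_0$ and supported in $\{\mu_0>0\}$ away from $0$, whose transforms take arbitrary values and derivatives at these zeros, up to but excluding the order of the zero.*

*Proof.* Take $f,g,F$ from Proposition 4.1. Let $\mathcal Z$ be the common zero set of $\hat f$ and $\hat g+F$. It is finite and lies in the interior of a compact interval $J\subset(0,\infty)$. By (4.1),

$$\hat f\asymp(1+\rho)^{-2-\alpha},\qquad\hat g+F\asymp1+\rho^{-2-\alpha}\qquad\text{outside }J.\tag{5.1}$$

For $a\in[-1,1]$ and large $\Lambda$, define $\theta=\theta(a)$ by

$$F\theta^{2+\alpha}=\hat f(0)\Lambda^{-2-a}.\tag{5.2}$$

Then $\theta\to0$ and $\Lambda\theta\to\infty$ as $\Lambda\to\infty$. Put

$$h=f+\theta^\alpha g(\cdot/\theta)-r^\alpha,\qquad S_a=\sum_{n\in\mathbb Z}\Lambda^{an}h(\Lambda^{-n}\cdot).$$

The function $h$ is smooth, nonnegative and supported in $\{\theta<r<1\}$. For $\rho>0$ we have

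$$\hat S_a(\rho)=\sum_{n\in\mathbb Z}\Lambda^{(2+a)n}\hat h(\Lambda^n\rho).$$

We claim that, as $\Lambda\to\infty$ and uniformly in $a$,

$$\hat S_a(\rho)=\hat f(\rho)+o\big((1+\rho)^{-2-\alpha}\big)\quad\text{for }(\Lambda\theta)^{-1/2}\le\rho\le\theta^{-1/2},\tag{5.3}$$

$$\theta^{-2-\alpha}\hat S_a(\rho/\theta)=\hat g(\rho)+F+o\big(1+\rho^{-2-\alpha}\big)\quad\text{for }\theta^{1/2}\le\rho\le(\Lambda\theta)^{1/2}.\tag{5.4}$$

Together the two ranges cover one multiplicative period of $\hat S_a$.

The transforms of $f$ and of $g-r^\alpha$ are $O((1+\rho)^{-2-\alpha})$. Hence so is $\hat h$, uniformly in $\theta$. The terms $n\ge1$ therefore contribute $O(\Lambda^{a-\alpha}\rho^{-2-\alpha})$ to either left side. This is negligible because $\Lambda^{a-\alpha}\asymp(\Lambda\theta)^{-2-\alpha}$.

In (5.3), both $\hat h-\hat f$ and the sum over $n<0$ are $O(\theta^{2+\alpha})$, which is also negligible. In (5.4), the term $n=0$ differs from $\hat g(\rho)$ by $\theta^{-2-\alpha}(f-r^\alpha)^\wedge(\rho/\theta)$. This is $o(1)$, since the transform of the smooth function $f-r^\alpha$ decays rapidly. By (5.2), the term $n=-1$ equals $F\hat h(\rho/(\Lambda\theta))/\hat f(0)=F+o(1)$. The terms $n\le-2$ contribute $O(\Lambda^{-2-a})$.

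This proves the claim. The same estimates apply to powers of $\rho\partial_\rho$, so the convergence in (5.3) and (5.4) also holds in $C^\infty(J)$.

Now add to $f$ and $g$ test functions from Lemma 4.1(i), supported where $f$ and $g$, respectively, are positive. This leaves $\hat f(0)$ unchanged, and (5.3) and (5.4) hold for the corrected functions. The vectors $\mathcal J$ of the two left sides depend affinely on the two corrections. As $\Lambda\to\infty$, this affine map converges to an invertible linear map. So corrections tending to zero make both vectors vanish.

By Lemma 4.1(ii) and (5.1), the left sides of (5.3) and (5.4) are then smooth positive multiples of the original $\hat f$ and $\hat g+F$. The zeros of $\hat S_a$ are thus

$$\Lambda^{\mathbb Z}\big(\mathcal Z\cup\theta^{-1}\mathcal Z\big),$$

with the orders inherited from $\mathcal Z$.

Finally choose

$$\kappa=\frac{\alpha-1}2+\frac{\log(\hat f(0)/F)}{\log\Lambda}.$$

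By (5.2), this says that $\theta_1=\theta(\kappa)$ and $\theta_2=\theta(\kappa-1)$ satisfy $\theta_1\theta_2=1/\Lambda$. For large $\Lambda$ we have $\kappa\in(\frac12,1)$, and $\kappa$ is close to $\frac12$ when $\alpha$ is close to $2$. Put

$$y_0=S_\kappa,\qquad\mu_0=S_{\kappa-1}(\cdot/\theta_1).$$

Within one period their supports lie in $\{\theta_1<r<1\}$ and $\{1/\Lambda<r<\theta_1\}$. The zeros of $\hat\mu_0$ are $\Lambda^{\mathbb Z}(\theta_1^{-1}\mathcal Z\cup\Lambda\mathcal Z)$. They coincide with the zeros of $\hat y_0$, including orders. Both transforms are positive at $\max J$, by (5.3) for $\hat y_0$ and by (5.4) and scaling for $\hat\mu_0$. This proves (i) and (ii). The corrections used for $S_{\kappa-1}$, dilated by $\theta_1$, form the space required in (iii). □

Theorem 3.1 only approximates $m_0$, and the solution just constructed need not survive a perturbation of the stiffness. We therefore approximate a finite-dimensional family of stiffnesses and select one member by a fixed point argument.

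**Proposition 5.2.** *For $\kappa,\Lambda$ as in Proposition 5.1, there are a $\Lambda$-laminate with stiffness $m$ and nonzero radial functions $y,\mu\ge0$ satisfying (2.4), with $y$ continuous and $\mu\in L^2_{\rm loc}$, such that*

$$y\mu=0,\qquad\hat\mu=m\hat y\quad\text{for }\xi\ne0 .$$

*Proof.* Write $y=r^\kappa Y(\log r)$ and $\mu=r^{\kappa-1}M(\log r)$, with real $Y,M$ on the circle $\mathbb S=\mathbb R/(\log\Lambda)\mathbb Z$. Denote the norm of $H^s(\mathbb S)$ by $\|\cdot\|_s$.

Let $\mathcal H_a$ multiply the Fourier mode $e^{i\tau t}$ by $\gamma(a+i\tau)$. For $a\in\{\kappa,\kappa-1\}$ this symbol has neither zeros nor poles. Stirling's formula gives

$$|\gamma(a+i\tau)|\asymp(1+|\tau|)^{1+a},\qquad\gamma(\kappa-1+i\tau)\,\overline{\gamma(\kappa+i\tau)}=|\tau|^{1+2\kappa}\big(1+O(|\tau|^{-1})\big).\tag{5.5}$$

To a stiffness $m$ satisfying (3.1) we associate the function $\mathfrak m(t)=e^tm(e^{-t})$ on $\mathbb S$. By (4.1), the equation $\hat\mu=m\hat y$ becomes

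$$M=L[\mathfrak m]Y,\qquad L[\mathfrak m]=\mathcal H_{\kappa-1}^{-1}\,\mathfrak m\,\mathcal H_\kappa .$$

Multiplication by a $C^2$ function is bounded on $H^{-1/2-\kappa}$. Hence

$$\|L[\mathfrak m]Y\|_{-1/2}\le C\|\mathfrak m\|_{C^2}\|Y\|_{1/2}.\tag{5.6}$$

Let $Y_0,M_0,\mathfrak m_0$ correspond to Proposition 5.1. With $V=\mathcal H_\kappa Y$, formula (5.5) gives

$$\langle L[\mathfrak m_0]Y,Y\rangle=\big\langle\mathfrak m_0V,(1-\partial_t^2)^{-1/2-\kappa}V\big\rangle+O(\|Y\|_{1/2}\|Y\|_{-1/2}).$$

By Gårding's inequality, this is at least $\|Y\|_{1/2}^2/C-C\|Y\|_0^2$. So there are $K>0$ and a projection $\Pi$ onto finitely many Fourier modes such that $L[\mathfrak m_0]+K\Pi$ is coercive on $H^{1/2}$.

Let $\mathcal D$ be the space from Proposition 5.1(iii), transferred to $\mathbb S$, and let $\mathcal E=\mathcal D+\operatorname{range}\Pi$. Let $\mathcal E'$ consist of those $e'\in\mathcal E$ for which $\mathcal H_{\kappa-1}e'/\mathcal H_\kappa Y_0$ is smooth. Property (iii) gives $\mathcal E=\mathcal E'\oplus\mathcal D$. For $e=e'+e''$ in this decomposition, put

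$$\mathfrak m_e=\mathfrak m_0+\frac{\mathcal H_{\kappa-1}e'}{\mathcal H_\kappa Y_0}.$$

Then

$$L[\mathfrak m_e]Y_0-e=M_0-e''.\tag{5.7}$$

Fix a small closed ball $\mathcal B\subset\mathcal E$ around $0$. For $e\in\mathcal B$ we have $\mathfrak m_e>0$ and $M_0-e''\ge0$, and the operators $L[\mathfrak m_e]+K\Pi$ are uniformly coercive. Also $(M_0-e'')Y_0=0$.

Apply Theorem 3.1 to this family with tolerance $\eta$, and let $\tilde L_e=L[\tilde{\mathfrak m}_e]$ belong to the resulting laminates. For small $\eta$, the operators $\tilde L_e+K\Pi$ are uniformly coercive by (5.6). By the Lions–Stampacchia theorem [LiS], a variational inequality with a bounded coercive form on a nonempty closed convex set has a unique solution. Hence there is exactly one $Y_e\in H^{1/2}$ with

$$Y_e\ge0,\qquad M_e:=\tilde L_eY_e+K\Pi(Y_e-Y_0)-e\ge0,\qquad\langle M_e,Y_e\rangle=0,\tag{5.8}$$

and it depends continuously on $e$.

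Complementarity gives $\langle M_e-(M_0-e''),Y_e-Y_0\rangle\le0$. Together with (5.7) and coercivity, this implies

$$\|Y_e-Y_0\|_{1/2}\le C\big\|(\tilde L_e-L[\mathfrak m_e])Y_0\big\|_{-1/2}\le C\eta .$$

For small $\eta$, the continuous map $e\mapsto K\Pi(Y_e-Y_0)$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. There the two added terms in (5.8) cancel, so that $M_e=\tilde L_eY_e$. We drop the index $e$. We have $Y\ne0$ for small $\eta$, and $M\ne0$ because $\tilde L$ is injective.

It remains to prove regularity. Complementarity gives $\langle\delta_hM,\delta_hY\rangle\le0$. The operators $\mathcal H_a$ commute with translations, and $\tilde{\mathfrak m}$ is smooth by Lemma 3.1. Thus (5.6) yields $\|\delta_hM-\tilde L\delta_hY\|_{-1/2}\le C|h|$. Also $\|\Pi\delta_hY\|_0\le C|h|$. Coercivity now gives $\|\delta_hY\|_{1/2}\le C|h|$. Hence $Y\in H^{3/2}\subset C(\mathbb S)$ and $M\in H^{1/2}\subset L^2(\mathbb S)$, and $YM=0$. □

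*Proof of Theorem 2.1.* Take the laminate and the functions $y,\mu$ of Proposition 5.2. We localize them so that the obstacle is smooth.

By continuity and (2.4), $y>0$ on some open annulus inside $\{r<\frac12\}$. There $\mu=0$. Choose a smooth radial cutoff $\zeta\ge0$ that passes from $1$ to $0$ within a compact part of this annulus.

Let $m_\sharp$ be a smooth positive function on $\mathbb R^2$ that equals $m(|\xi|)$ for $|\xi|\ge1$. Then $m_\sharp(D)y-\mu$ is smooth, because its transform has compact support. By Lemma 3.1, $m_\sharp$ is an elliptic symbol of order one. The kernels of $m_\sharp(D)$ and of its inverse are thus smooth away from $0$ and decay rapidly with all derivatives. Both operators preserve singular supports. In particular $y$ is smooth on the annulus.

We claim that $m_\sharp(D)(\zeta y)-\zeta\mu$ is a Schwartz function. Where $\zeta=1$ locally, it equals $-m_\sharp(D)((1-\zeta)y)$ up to a smooth function, and so it is smooth. Near every other point, $\zeta y$ is smooth and $\zeta\mu=0$. Rapid decay follows from the decay of the kernel.

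Regard $\zeta y$ and $\zeta\mu$ as functions on $\mathbb T^2$, and define a real obstacle by

$$\hat\psi(k)=\frac{\widehat{\zeta\mu}(k)}{m_\Omega(k)}-\widehat{\zeta y}(k),\qquad k\in2\pi\mathbb Z^2 .$$

By the claim and the last assertion of Lemma 3.1, these coefficients decay faster than every power of $|k|$. So $\psi\in C^\infty(\Gamma)$. Since $\zeta\mu\in L^2$, the same formula shows that $\zeta y\in H^1$. The pair $y^*=\zeta y$, $\lambda^*=\zeta\mu$ satisfies (2.1). It is therefore the gap and the pressure of (Sig), which proves (2.4).

By (2.4), the integrals of $\mu^p$ over the annuli $\Lambda^{-n-1}<r<\Lambda^{-n}$ are positive and form a geometric sequence with ratio $\Lambda^{p(1-\kappa)-2}$. Their sum diverges for $p\ge2/(1-\kappa)$. Since $H^\kappa(\Gamma)\subset L^{2/(1-\kappa)}(\Gamma)$, we also have $\lambda^*\notin H^\kappa(\Gamma)$.

Finally, $y(0)=0$, and $y(\Lambda^{-n}x)=\Lambda^{-n\kappa}y(x)>0$ for suitable $x$. This excludes every Hölder exponent above $\kappa$. □
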